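\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ps}[1]{\left\langle #1\right\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of the Convergence Rates of Momentum\\ with Bounded Adaptive Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barakat and Bianchi proved convergence rates for a class of momentum methods, including a clipped form of \textsc{Adam}, on smooth nonconvex objectives. We give a short proof of their deterministic, stochastic and Kurdyka--\L{}ojasiewicz theorems. Squaring the momentum update and applying the Cauchy--Schwarz inequality once shows that their Lyapunov function decreases, in a single iteration, by a multiple of its own squared gradient. The rates then follow as they do for gradient descent. The proof covers the whole original range of step sizes, removes one hypothesis and improves the constants.
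\end{abstract}

\noindent\textbf{Keywords:} Nonconvex optimization, Momentum, Adaptive step sizes, K\L{} inequality.

\section{Introduction}

Let $f:\R^d\to\R$ be a smooth, possibly nonconvex function to be minimized. The analysis of gradient descent rests on one fact: each iteration lowers $f$ by a multiple of $\|\nabla f\|^2$. Summing this inequality gives an $O(1/n)$ bound on the smallest squared gradient norm. Combining it with the Kurdyka--\L{}ojasiewicz (K\L{}) inequality gives rates for the function values.

Methods with momentum, such as \textsc{Adam} \citep{kb}, need not decrease $f$. \citet{bb} showed that they nevertheless have the same rates when their coordinatewise step sizes are suitably bounded. Their proof extracts from a Lyapunov function $H$ a decrease proportional to the squared momentum. The gradient must then be recovered from two consecutive momenta, so the rest of the argument works with two iterations at a time. We show that this detour can be avoided.

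\head{Contributions.}
\begin{itemize}
\item We prove that the decrease of $H$ in one iteration controls both the current gradient and the current momentum (Lemma~\ref{lem:key}). The proof has no parameter to optimize.
\item We deduce the deterministic and stochastic first order bounds of \citet{bb} by summation, with smaller constants.
\item We deduce their K\L{} rates from a one-step scalar recursion. We need no relative error lemma, no study of the limit set and no imported convergence theorem.
\end{itemize}

Section~\ref{sec:algo} fixes the setting and Section~\ref{sec:related} discusses earlier proofs. Sections~\ref{sec:first} and~\ref{sec:kl} state the first order and K\L{} rates. Complete, self-contained proofs are in the two appendices.

\section{The Momentum Algorithm and Its Step Sizes}
\label{sec:algo}

\noindent\textbf{Notations.} Products, powers and inequalities involving vectors are taken coordinate by coordinate. Thus $\ps{a,p^2}=\sum_i a_ip_i^2$. The norm is Euclidean.

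\medskip
Fix $b>0$ and put $\beta=1-b$. Given $x_0,p_0\in\R^d$, the algorithm is
\begin{equation}\label{algo}
p_{n+1}=\beta p_n+b\,g_n,\qquad x_{n+1}=x_n-a_{n+1}p_{n+1},
\end{equation}
where $g_n=\nabla f(x_n)$, except in the stochastic setting. The step sizes $a_0,a_1,\dots$ are vectors with positive coordinates and may depend on the past. \textsc{Adam} without bias correction corresponds to $a_n=a/(\epsilon+\sqrt{v_n})$ with $v_{n+1}=(1-c)v_n+c\,g_n^2$.

\begin{assumption}\label{hyp:f}
The function $f$ is differentiable and bounded below, and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

For constants $\alpha,\varepsilon>0$, define
\[
\rho=\frac{\beta^2}{\alpha},\qquad \kappa=\frac{1-\rho}{2b},\qquad a_{\sup}=\frac2L(\kappa-\varepsilon).
\]

\begin{assumption}\label{hyp:a}
There is $\delta>0$ such that $\delta\le a_{n+1}\le\min(a_{\sup},\,a_n/\alpha)$ for all $n\ge0$.
\end{assumption}

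This assumption forces $\kappa>\varepsilon$, and hence $0\le\rho<1$. It is exactly the step size condition of \citet{bb}, because the expression in their threshold simplifies:
\begin{equation}\label{eq:same}
1-\frac{(b-(1-\alpha))^2}{2b\alpha}-\frac{1-\alpha}{2b}
=\frac{2\alpha(1-\beta)-(\alpha-\beta)^2-\alpha(1-\alpha)}{2b\alpha}
=\frac{\alpha-\beta^2}{2b\alpha}=\kappa .
\end{equation}
They also assume $1-\alpha<b\le1$. We never use $1-\alpha<b$. For \textsc{Adam}, the growth condition holds with $\alpha=\sqrt{1-c}$, and the other two bounds are enforced by clipping.

\section{Related Works}
\label{sec:related}

\noindent\textbf{The original proof.}
The theorems reproved here, the Lyapunov function and the treatment of the noise term are due to \citet{bb}. Their descent lemma uses Young's inequality with a parameter, which is then tuned so that only a momentum term remains. For the K\L{} rates, they rewrite the algorithm in Heavy-ball form to bound $\nabla H$ by two consecutive increments, in the manner of \citet{ipiano}. They then describe the limit set and invoke the uniformized K\L{} lemma of \citet{bst}. Finally, they solve a two-step recursion by a case distinction, following \citet{jm}.

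\head{Energy estimates for Heavy ball.}
Energy arguments for the method of \citet{polyak64} on nonconvex functions go back at least to \citet{zk}. For a constant scalar step, \citet{dkp} square the Heavy-ball recursion to obtain an energy inequality that retains a squared gradient. They deduce linear convergence under the Polyak--\L{}ojasiewicz condition. This is the closest antecedent of Lemma~\ref{lem:key}. What we add is that, for varying vector steps and the function $H$, the quadratic form produced by squaring also dominates $p_{n+1}^2$. This gives precisely the threshold~\eqref{eq:same}.

\head{Later analyses.}
\citet{guo} and \citet{zh} analyze \textsc{Adam}-type methods through a separate estimate of the error between momentum and gradient, under different step size conditions. \citet{jll} and \citet{bpt} allow locally Lipschitz gradients for momentum with scalar steps. They too work with two consecutive increments, and the latter obtain rates from a two-step nonlinear Gr\"onwall lemma. \citet{ij} prove K\L{} convergence for many adaptive methods with vanishing steps. These works address other settings, and we know of no earlier simplification of the theorems below.

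\head{Rates for descent methods.}
Once a function decreases by a multiple of its squared gradient, the remaining ideas are classical; see \citet{polyak87}, \citet{ama}, \citet{ab} and \citet{fgp}. Our subsequence argument is a sequential form of the compactness idea in \citet{bst}. We write out the few lines needed.

\section{First Order Rates}
\label{sec:first}

\subsection{Deterministic setting}

Define a number $H_n$ and a nonnegative vector $w_n$ by
\[
H_n=f(x_n)+\frac1{2b}\ps{a_n,p_n^2},\qquad
w_n=\alpha\,p_n^2+\frac{b^2}{1-\rho}\,g_n^2 .
\]
All the results come from the following lemma, proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
Under Assumptions~\ref{hyp:f} and~\ref{hyp:a}, for every $n\ge0$,
\begin{equation}\label{eq:key}
H_n-H_{n+1}\ \ge\ \varepsilon\ps{a_{n+1},w_n}\ \ge\ \varepsilon\delta\Big(\alpha\|p_n\|^2+\frac{b^2}{1-\rho}\|g_n\|^2\Big).
\end{equation}
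\end{lemma}

\begin{theorem}\label{thm:det}
Under Assumptions~\ref{hyp:f} and~\ref{hyp:a}, $(H_n)$ is nonincreasing, $\sum_n\|p_n\|^2<\infty$, $x_{n+1}-x_n\to0$ and $\nabla f(x_n)\to0$. For every $n\ge1$,
\[
\min_{0\le k<n}\|\nabla f(x_k)\|^2\le\frac{1-\rho}{nb^2}\cdot\frac{H_0-\inf f}{\delta\varepsilon}.
\]
\end{theorem}

\noindent\textbf{Sketch of the proof.} Sum~\eqref{eq:key}; see Appendix~\ref{app:det}.

\head{Comparison with the original bound.}
\citet[Section~4.1]{bb} obtain $\frac4{nb^2}\big(\frac{H_0-\inf f}{\delta\varepsilon}+\|p_0\|^2\big)$. Our bound is smaller by a factor of at least $4/(1-\rho)$, which is about $21$ for the default \textsc{Adam} parameters $b=0.1$ and $c=0.001$.

\subsection{Stochastic setting}

Let $F(x)=\E f(x,\xi)$, where $f$ is measurable and differentiable in $x$. Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and run~\eqref{algo} with $g_n=\nabla f(x_n,\xi_{n+1})$. The initial data are deterministic, and $a_n$ is a measurable function of $\xi_1,\dots,\xi_n$. We define $H_n$ with $F$ in place of $f$.

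\begin{theorem}\label{thm:sto}
Let $b\le1$, let $F$ satisfy Assumption~\ref{hyp:f}, and suppose that $\E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2$ for every $x$. Let Assumption~\ref{hyp:a} hold almost surely, with a constant $\delta$ and with $\bar a_{\sup}=\frac2L(\kappa-\frac14-\varepsilon)$ in place of $a_{\sup}$. If $\tau$ is uniform on $\{0,\dots,n-1\}$ and independent of the samples, then
\[
\E\|\nabla F(x_\tau)\|^2\le\frac{1-\rho}{b^2\delta\varepsilon}\left(\frac{2(H_0-\inf F)}{n}+3\,\bar a_{\sup}\sigma^2\right).
\]
\end{theorem}

\noindent\textbf{Sketch of the proof.} The noise adds one term to the computation behind Lemma~\ref{lem:key}; see Appendix~\ref{app:sto}.

\head{Comparison with the original bound.}
By~\eqref{eq:same}, $\bar a_{\sup}$ is the threshold of \citet[Section~4.2]{bb}. Their bound has $4$ in place of both $2(1-\rho)$ and $3(1-\rho)$, and an additional term in $\|p_0\|^2$. Their statement starts the step size condition at $n=1$, but their proof uses it from $n=0$, as we do. This is necessary, since otherwise $x_1$ could be arbitrarily far from $x_0$.

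\section{Rates under the K\L{} Property}
\label{sec:kl}

Set $H(x,y)=f(x)+\frac1{2b}\|y\|^2$, $y_n=\sqrt{a_n}\,p_n$ and $z_n=(x_n,y_n)$, so that $H_n=H(z_n)$. For $n\ge1$,
\[
\|\nabla H(z_n)\|^2=\|g_n\|^2+b^{-2}\|y_n\|^2\le\|g_n\|^2+b^{-2}a_{\sup}\|p_n\|^2 .
\]
With $\gamma=\varepsilon\delta b^2\min(1,\alpha/a_{\sup})$, Lemma~\ref{lem:key} therefore gives
\begin{equation}\label{eq:gd}
H(z_n)-H(z_{n+1})\ge\gamma\,\|\nabla H(z_n)\|^2\qquad(n\ge1).
\end{equation}
This is the inequality that gradient descent on $H$ would satisfy.

\begin{definition}[K\L{} exponent]
A $C^1$ function $h$ has K\L{} exponent $\theta\in(0,1]$ at $\bar z$ if there is $\bar c>0$ such that
\begin{equation}\label{eq:kl}
\bar c\,\big(h(z)-h(\bar z)\big)^{\theta-1}\|\nabla h(z)\|\ge1
\end{equation}
for all $z$ near $\bar z$ with $h(z)>h(\bar z)$. It is a K\L{} function with exponent $\theta$ if this holds at every $\bar z$.
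\end{definition}

The usual restriction $h(z)<h(\bar z)+\eta$ is absorbed in the choice of the neighborhood, since $h$ is continuous. The next statement is the rate theorem of \citet[Section~5]{bb}, with two-sided bounds in place of upper bounds.

\begin{theorem}\label{thm:kl}
Let Assumptions~\ref{hyp:f} and~\ref{hyp:a} hold, let $f$ be coercive, and let $H$ be a K\L{} function with exponent $\theta$. Then $H(z_n)\to f(x_*)$ for some critical point $x_*$ of $f$, and:
\begin{itemize}
\item[(i)] if $\theta=1$, then $f(x_n)=f(x_*)$ for all large $n$;
\item[(ii)] if $1/2\le\theta<1$, then $|f(x_n)-f(x_*)|=O(q^n)$ for some $q\in(0,1)$;
\item[(iii)] if $0<\theta<1/2$, then $|f(x_n)-f(x_*)|=O\big(n^{\frac1{2\theta-1}}\big)$.
\end{itemize}
\end{theorem}

\noindent\textbf{Sketch of the proof.} By~\eqref{eq:gd} and~\eqref{eq:kl}, the gap $r_n=H_n-f(x_*)$ either reaches zero or eventually satisfies $r_n-r_{n+1}\ge\lambda r_n^{2-2\theta}$ with $\lambda>0$. Each rate is read from this recursion; see Appendix~\ref{app:kl}.

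\medskip
As in the original paper, the hypothesis can be placed on $f$ instead. The transfer of the exponent is of the kind studied by \citet{lp}, and is proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
For $\theta\le1/2$, Theorem~\ref{thm:kl} remains true if $f$, rather than $H$, is assumed to be a K\L{} function with exponent $\theta$.
\end{corollary}

\noindent\textbf{Range of the exponent.}
If $\bar x$ is a critical point of $f$, the left side of~\eqref{eq:kl} for $h=H$, $\bar z=(\bar x,0)$ and $z=(\bar x,y)$ is a constant times $\|y\|^{2\theta-1}$. So the hypotheses of Theorem~\ref{thm:kl} can only be met when $\theta\le1/2$. We keep all the cases to match the original statement, and our proof does not use this observation.

\section{Conclusion}

Under the step size condition of Barakat and Bianchi, their Lyapunov function satisfies the same one-step inequality as the objective does in gradient descent. This takes one identity and one application of Cauchy--Schwarz. Their three convergence theorems then follow by the elementary arguments used for methods without momentum.

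\appendix

\section{First Order Rates}

\subsection{Proof of Lemma~\ref{lem:key}}
\label{app:key}

Squaring $p_{n+1}-bg_n=\beta p_n$ and using $\beta^2=\rho\alpha$ gives
\begin{equation}\label{eq:square}
\frac{p_{n+1}^2-\alpha p_n^2}{2b}-g_np_{n+1}
=-\frac{(1-\rho)\alpha p_n^2+b^2g_n^2}{2b}=-\kappa w_n .
\end{equation}
By the Cauchy--Schwarz inequality in each coordinate,
\begin{equation}\label{eq:cs}
p_{n+1}^2=(\beta p_n+bg_n)^2\le\Big(\frac{\beta^2}{\alpha}+(1-\rho)\Big)w_n=w_n .
\end{equation}
Since $\nabla f$ is $L$-Lipschitz, $f(x+u)\le f(x)+\ps{\nabla f(x),u}+\frac L2\|u\|^2$. Take $x=x_n$ and $u=-a_{n+1}p_{n+1}$. Using $a_n\ge\alpha a_{n+1}$, we get
\begin{equation}\label{eq:step}
H_{n+1}-H_n\le\ps{a_{n+1},\ \frac{p_{n+1}^2-\alpha p_n^2}{2b}-g_np_{n+1}+\frac L2a_{n+1}p_{n+1}^2}.
\end{equation}
By~\eqref{eq:square}, \eqref{eq:cs} and $\frac L2a_{n+1}\le\kappa-\varepsilon$, the second vector in this inner product is at most $-\kappa w_n+(\kappa-\varepsilon)w_n=-\varepsilon w_n$. This is the first inequality in~\eqref{eq:key}. The second follows from $a_{n+1}\ge\delta$. \qed

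\subsection{Proof of Theorem~\ref{thm:det}}
\label{app:det}

By~\eqref{eq:key}, $(H_n)$ is nonincreasing. Since $H_n\ge\inf f$, summation gives
\[
\alpha\sum_{k\ge0}\|p_k\|^2+\frac{b^2}{1-\rho}\sum_{k\ge0}\|g_k\|^2\le\frac{H_0-\inf f}{\delta\varepsilon}.
\]
Hence $g_n\to0$ and $\|x_{n+1}-x_n\|\le a_{\sup}\|p_{n+1}\|\to0$. The rate follows from $n\min_{k<n}\|g_k\|^2\le\sum_k\|g_k\|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:sto}}
\label{app:sto}

Let $e_n=g_n-\nabla F(x_n)$. As $x_n$ is independent of $\xi_{n+1}$, we have $\E\|e_n\|^2\le\sigma^2$. Relations~\eqref{eq:square} and~\eqref{eq:cs} hold for any vector $g_n$. In~\eqref{eq:step}, the second vector gains the term
\[
e_np_{n+1}\le\tfrac14p_{n+1}^2+e_n^2\le\tfrac14w_n+e_n^2 .
\]
Since now $\frac L2a_{n+1}\le\kappa-\frac14-\varepsilon$, we obtain, almost surely,
\[
H_{n+1}-H_n\le-\varepsilon\ps{a_{n+1},w_n}+\bar a_{\sup}\|e_n\|^2 .
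\]
Put $K=\frac{1-\rho}{b^2\delta\varepsilon}$. Summing gives $\sum_{k<n}\|g_k\|^2\le K\big(H_0-\inf F+\bar a_{\sup}\sum_{k<n}\|e_k\|^2\big)$. Because $\|\nabla F(x_k)\|^2\le2\|g_k\|^2+2\|e_k\|^2$, it follows that
\[
\E\|\nabla F(x_\tau)\|^2\le\frac{2K(H_0-\inf F)}n+(2K\bar a_{\sup}+2)\,\sigma^2 .
\]
Finally, $K\bar a_{\sup}\ge K\delta=\frac{2\kappa}{b\varepsilon}\ge2$, so the coefficient of $\sigma^2$ is at most $3K\bar a_{\sup}$. \qed

\section{K\L{} Rates}

\subsection{Proof of Theorem~\ref{thm:kl}}
\label{app:kl}

Since $f(x_n)\le H_n\le H_0$ and $f$ is coercive, $(x_n)$ is bounded. Let $x_*$ be a cluster point. By Theorem~\ref{thm:det}, $g_n\to0$ and $y_n\to0$. So $x_*$ is critical, and the monotone sequence $r_n=H_n-f(x_*)$ decreases to $0$.

It suffices to prove the rates for $r_n$. Indeed, $f(x_n)-f(x_*)=r_n-\frac1{2b}\|y_n\|^2$, and~\eqref{eq:gd} gives $\|y_n\|^2\le b^2r_n/\gamma$. If some $r_n$ vanishes, so do all later ones and we are done. Assume therefore that $r_n>0$ for all $n$.

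We claim that $\liminf_n r_n^{\theta-1}\|\nabla H(z_n)\|>0$. Choose a subsequence that realizes the lower limit and along which the bounded sequence $(z_n)$ converges, say to $\bar z$. By continuity $H(\bar z)=f(x_*)$, so $r_n=H(z_n)-H(\bar z)$, and~\eqref{eq:kl} at $\bar z$ proves the claim. With~\eqref{eq:gd}, this yields $\lambda\in(0,1)$ and $N$ such that
\[
r_n-r_{n+1}\ge\lambda\,r_n^{2-2\theta}\qquad(n\ge N).
\]
\begin{itemize}
\item[(i)] If $\theta=1$, this contradicts $r_n\to0$. So some $r_n$ vanishes.
\item[(ii)] If $1/2\le\theta<1$, then $r_{n+1}\le(1-\lambda)r_n$ as soon as $n\ge N$ and $r_n\le1$.
\item[(iii)] If $\theta<1/2$, the convex function $t\mapsto t^{2\theta-1}$ lies above its tangent at $r_n$. Thus, for $n\ge N$,
\[
r_{n+1}^{2\theta-1}-r_n^{2\theta-1}\ge(1-2\theta)\,r_n^{2\theta-2}(r_n-r_{n+1})\ge(1-2\theta)\lambda .
\]
Summing gives $r_n\le\big((1-2\theta)\lambda(n-N)\big)^{\frac1{2\theta-1}}$ for $n>N$. \qed
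\end{itemize}

\subsection{Proof of Corollary~\ref{cor}}
\label{app:cor}

The preceding proof uses~\eqref{eq:kl} only at a cluster point of $(z_n)$, which has the form $(\bar x,0)$. Let $s=1/(1-\theta)\le2$. For $x$ near $\bar x$, we have $f(x)-f(\bar x)\le(\bar c\,\|\nabla f(x)\|)^s$. This is~\eqref{eq:kl} for $f$ when the left side is positive, and is trivial otherwise. If also $\|y\|\le1$, then
\[
H(x,y)-H(\bar x,0)\le\bar c^{\,s}\|\nabla f(x)\|^s+\frac{\|y\|^s}{2b}\le\Big(\bar c^{\,s}+\frac{b^{s-1}}2\Big)\|\nabla H(x,y)\|^s .
\]
So $H$ has K\L{} exponent $\theta$ at $(\bar x,0)$. \qed

\end{document}
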